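# Optimal Burn-in for Heavy Ball Acceleration when the Non-Convexity is Averaged-Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy Ball (HB) is widely used on non-convex problems, but most proofs that it accelerates are local or require convexity. Wang, Lin, Wibisono and Hu (2022) stated an accelerated rate for $\mu$-Polyak–Łojasiewicz (PL) functions whose average Hessian is at least $\lambda I$. Their theorem needs a co-diagonalization condition and a burn-in of $\tilde\Theta(L/\mu)$ iterations. We obtain the accelerated rate in every dimension, without co-diagonalization and with no dependence on $\mu$. If HB is restarted with a step back toward its previous restart point, the burn-in is $O(\kappa^{5/6})$, where $\kappa=L/\lambda$ and the smoothness constants and initial distance are fixed. A matching lower bound shows that this method is optimal among deterministic first-order methods, up to a universal constant. Both bounds extend to Hölder continuous Hessians.

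## 1 Introduction

Heavy Ball (Polyak, 1964) minimizes $f:\mathbb R^d\to\mathbb R$ by the recursion
$$w_{t+1}=w_t-\eta\nabla f(w_t)+\beta_t(w_t-w_{t-1}),\qquad w_{-1}=w_0. \tag{1}$$
On quadratics it replaces the condition number in the rate of gradient descent (GD) by its square root. To carry this over to non-convex functions, Wang et al. (2022) introduced the following notion.

**Definition 1.** Let $w_*$ be a global minimizer of $f$. The *average Hessian* is
$$H_f(w)=\int_0^1\nabla^2f\big(w_*+s(w-w_*)\big)\,ds .$$
The function satisfies *$\lambda$-average out* at $w$ if $H_f(w)\succeq\lambda I$, where $\lambda>0$.

Their main theorem concerns $L$-smooth, $\mu$-PL functions with an $L_H$-Lipschitz Hessian that satisfy average out along the iterates. It asserts that, after $\tilde\Theta(L/\mu)$ iterations, HB contracts at the rate $1-\Theta(1/\sqrt{\kappa_t})$, where $\kappa_t=L/\lambda_{\min}(H_f(w_t))$.

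Three difficulties remain. The theorem assumes co-diagonalization, which its authors verify only for diagonal Hessians; their erratum leaves the general case open. The burn-in is as long as that of GD. Finally, the proof of the burn-in contains a sign error (Goujaud et al., 2025b). We address all three with a different momentum schedule and an independent proof.

> **Theorem 1** (Informal version of Theorems 2 and 3 and Corollary 1). Let $f$ be $L$-smooth, have an $L_H$-Lipschitz Hessian, and satisfy $\lambda$-average out. Let $\|w_0-w_*\|\le R$, $\kappa=L/\lambda$ and $\Lambda=L_HR/\lambda$. After
> $$t_0=O\Big(\kappa\log\big(1+\Lambda^q/\sqrt\kappa\big)\Big)=O\big(\sqrt\kappa\,\Lambda^q\big)$$
> iterations,
> $$\|w_T-w_*\|=O\Big(\prod_{t=t_0}^{T-1}\big(1-\Theta(1/\sqrt{\kappa_t})\big)\Big)\|w_{t_0}-w_*\|.$$
> Here $q=1/2$ for the plain recursion (1), and $q=1/3$ for HB with a step back. The total iteration count of the second method is optimal among deterministic first-order methods.

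Our contributions are as follows.

- We prove acceleration of the plain recursion (1) under average out in any dimension.
- We shorten the burn-in to $O(\kappa^{5/6}(L_HR/L)^{1/3})$ by adding a step back. This method needs only $L$, $\lambda$ and gradients.
- We determine the deterministic oracle complexity of the averaged-out class, with no logarithmic gap.

We do not settle whether the plain recursion can reach $q=1/3$, or whether general randomized methods can be faster.

## 2 Preliminaries

**Notations.** Norms are Euclidean or spectral. The letters $c,C$ denote positive universal constants that may change from line to line.

**Assumption A.** The function $f$ is $C^2$ with $\|\nabla^2f\|\le L$. For some $\alpha\in[0,1]$ and $L_H\ge0$, and all $x,y$,
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L_H\|x-y\|^\alpha .$$
Moreover, $\lambda$-average out holds at every point where the algorithm evaluates a gradient.

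The case $\alpha=1$ is a Lipschitz Hessian. Since $\nabla f(w)=H_f(w)(w-w_*)$ and $H_f(w)\preceq LI$, average out at $w$ gives
$$\langle\nabla f(w),w-w_*\rangle\ge\max\big\{\lambda\|w-w_*\|^2,\ \|\nabla f(w)\|^2/L\big\}. \tag{2}$$

### 2.1 Prior analyses of acceleration beyond quadratics

No constant tuning of HB accelerates on all smooth strongly convex functions (Goujaud et al., 2025a), even in dimension one (Fotopoulos et al., 2026). The positive results closest to ours follow two approaches.

**Prior approach 1 (linearizing at the minimizer).** Polyak (1964) and Wang et al. (2021) prove local acceleration under strong convexity. Kassing and Weissmann (2024) obtain the local asymptotic rate for $C^4$ PL functions. Liu et al. (2026) determine the attraction radius under strong convexity and reach it by a GD warm-up. None of these results accelerates the approach to the local region.

**Prior approach 2 (tracking function values).** Orvieto (2026) shows that HB halves the optimality gap in $O(\kappa^{3/4})$ iterations on strongly convex functions, for fixed $L$, $L_H$ and initial gap. Without convexity, restarted HB finds $\varepsilon$-stationary points in $O(\varepsilon^{-7/4})$ iterations (Li and Lin, 2023; Marumo and Takeda, 2025). Other momentum methods accelerate under quasar-convexity (Hinder et al., 2020) or under PL with an aiming condition (Hermant, 2026).

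| Class | Guarantee | Reference |
|---|---|---|
| Strongly convex | $O(\kappa^{3/4})$ per halving | Orvieto (2026) |
| PL and $C^4$ | local, asymptotic | Kassing and Weissmann (2024) |
| PL, average out, co-diagonalization | stated burn-in $\tilde\Theta(L/\mu)$ | Wang et al. (2022) |
| Average out | burn-in $O(\kappa^{5/6})$ | Corollary 1 |
| Average out | $\Omega(\kappa^{5/6})$ for deterministic methods | Theorem 3 |

*Table 1: Results for a Lipschitz Hessian, with $L$, $L_H$ and the initial error fixed.*

Earlier lower bounds cover the PL class (Yue et al., 2023), the restricted secant inequality (Guille-Escuret et al., 2022) and stationary points (Carmon et al., 2021; Zhou, 2026). They do not impose average out.

## 3 Analysis

### 3.1 Why do prior approaches not shorten the burn-in?

Under average out, the PL constant can be as small as $\lambda^2/L$ (Example 1). Converting an $\varepsilon^{-7/4}$ bound through PL then gives $\kappa^{7/4}$ iterations, which is worse than GD. We therefore track the distance to $w_*$. The obstacle is that momentum can increase this distance, as the next lemma makes exact.

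A *run* from an *anchor* $x$ is the recursion (1) with
$$w_0=x,\qquad \eta=\frac1{4L},\qquad \beta_t=\frac t{t+100}.$$
Within a run, write
$$g_t=\eta\nabla f(w_t),\quad z_t=w_t-x,\quad v_t=w_t-w_{t-1},\quad D_T=\max_{t\le T}\|z_t\|.$$
Thus $z_0=v_0=0$ and $v_{t+1}=\beta_tv_t-g_t$. Put $a_{T,t}=\sum_{j=t}^{T-1}\prod_{i=t+1}^j\beta_i$, which is zero for $t\ge T$, and define
$$B_T=\sum_{t<T}a_{T,t}\big(\beta_t\|v_t\|^2+\|v_{t+1}\|^2\big),\qquad G_T=\sum_{t<T}a_{T,t}\|g_t\|^2 .$$

**Lemma 1.** The weights $a_{T,t}$ are nondecreasing in $T$. For $t<T$,
$$1\le a_{T,t}\le\frac{t+100}{99},\qquad \frac{T^2}{202}\le\sum_{t<T}a_{T,t}\le T^2 .$$
Moreover $z_T=-\sum_{t<T}a_{T,t}g_t$, and for every vector $u$,
$$\|z_T-u\|^2=\|u\|^2+B_T-2\sum_{t<T}a_{T,t}\langle g_t,z_t-u\rangle. \tag{3}$$

Take $u=w_*-x$. By (2), the last sum pulls the iterate toward $w_*$ with total weight of order $T^2/\kappa$. This is the accelerated gain. The term $B_T$ pushes the iterate away, and it can be larger.

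### 3.2 New analysis

We control $B_T$ when the run is close to a run on a quadratic, which may be indefinite. Lemmas 1–3 use only the recursion for $z_t$ and $v_t$, so they hold for arbitrary vectors $g_t$.

Let $D\ge D_T$ and $\nu\in[0,1]$. A quadratic function $Q$ is a *$\nu$-model up to time $T$* if
$$\|\nabla^2Q\|\le\tfrac13\qquad\text{and}\qquad\|g_t-\nabla Q(z_t)\|\le\nu D/T^2\quad\text{for all }t<T .$$
We write $\mathcal E=\nu D^2$.

**Lemma 2.** Let $Q$ be a convex $\nu$-model, and let $u$ minimize $Q$ among $z_0,\dots,z_T$. Then

(a) $B_T\le\frac1{11}\|u\|^2+\frac{25}{11}G_T+C\mathcal E$;

(b) $\|z_T-u\|^2\le B_T+C\mathcal E$;

(c) $D_T^2\le4\|u\|^2+2B_T+C\mathcal E$.

For indefinite models we use the quantity
$$\Sigma_T=\sum_{t<T}a_{T,t}\big(2\|g_t\|^2-\langle g_t,z_t\rangle\big).$$
It can be computed during the run, starting from $\Sigma_{-1}=\Sigma_0=0$:
$$\Sigma_{t+1}=\Sigma_t+\beta_t(\Sigma_t-\Sigma_{t-1})+2\|g_t\|^2-\langle g_t,z_t\rangle .$$

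**Lemma 3.** For every $\nu$-model, convex or not, $D_T^2\le46\,\Sigma_T+C\mathcal E$.

These lemmas give two ways to make progress.

**Lemma 4.** There are universal constants $c_0,c_1\in(0,1/3]$ with the following property. Suppose Assumption A holds, $r=\|x-w_*\|>0$ and $1\le T\le\lceil\sqrt\kappa\rceil$. Then
$$\|x^+-w_*\|^2\le r^2-c_1\big(D_T^2+T^2r^2/\kappa\big) \tag{4}$$
in each of these cases:

(a) $x^+=w_T$, and either $T=1$ or $T^2(\lambda+L_Hr^\alpha)\le c_0L$.

(b) $\Sigma_T\ge D_T^2/50$ and $x^+=x+\min\{1,\Sigma_T/D_T^2\}\,z_T$. In this case also $D_T\le50r$.

Case (a) needs the Hessian to be nearly constant over the distance $r$. By Lemma 3, case (b) needs this only over the distance $D_T$ actually travelled. This difference produces the better exponent. The lemmas are proved in Appendices A–C.

### 3.3 Main theorem

**Algorithm 1 (plain HB).** Set $x=w_0$ and $\bar r=R$. Repeat:

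1. Run from $x$ for $T=\max\big\{1,\big\lfloor\sqrt{c_0L/(\lambda+L_H\bar r^\alpha)}\big\rfloor\big\}$ steps.
2. Set $x\leftarrow w_T$ and $\bar r^2\leftarrow(1-c_1T^2/\kappa)\bar r^2$.

Since $\beta_0=0$, this is exactly (1) with a constant step size and a predetermined momentum sequence in $[0,1)$.

**Algorithm 2 (HB with a step back).** Set $x=w_0$. While $\nabla f(x)\ne0$, repeat:

1. Run from $x$ for at most $\lceil\sqrt\kappa\rceil$ steps, stopping as soon as the test $\Sigma_t\ge D_t^2/50$ fails.
2. Let $T$ be the last index that passed. Set $x\leftarrow x+\min\{1,\Sigma_T/D_T^2\}(w_T-x)$.

The index $t=1$ always passes, since $\Sigma_1=2D_1^2$. A run costs at most $T+1$ gradients.

Step 2 has the form of Lookahead (Zhang et al., 2019). We justify it by a separating half-space, as in Solodov and Svaiter (1999). Restarting when a quadratic model stops being accurate follows Li and Lin (2023).

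Define $\Lambda(r)=L_Hr^\alpha/\lambda$ and
$$\mathcal C_q(r)=\min\big\{\kappa,\ \sqrt\kappa\,(1+\Lambda(r))^q\big\},\qquad \mathcal T_q(\varepsilon)=\int_\varepsilon^R\mathcal C_q(r)\frac{dr}r .$$

**Theorem 2.** Suppose Assumption A holds, $\|w_0-w_*\|\le R$ and $0<\varepsilon\le R/2$. An anchor within distance $\varepsilon$ of $w_*$ is reached

(a) by Algorithm 1, after at most $C\,\mathcal T_{1/2}(\varepsilon)$ gradient evaluations;

(b) by Algorithm 2, after at most $C\,\mathcal T_{1/(2+\alpha)}(\varepsilon)$ gradient evaluations.

In both algorithms, the distance from the anchor to $w_*$ never increases.

The next statement puts this in the form used by Wang et al. (2022). In it, $w_0,w_1,\dots$ lists the points where gradients are evaluated, across all runs.

**Corollary 1** (Burn-in). Let $\alpha=1$, $L_H>0$ and $\Lambda=L_HR/\lambda$. Take $q=1/2$ for Algorithm 1 and $q=1/3$ for Algorithm 2. There is an anchor time
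$$t_0\le C\kappa\log\big(1+\Lambda^q/\sqrt\kappa\big)$$
such that $\|w_T-w_*\|\le C(1-c/\sqrt\kappa)^{T-t_0}\|w_{t_0}-w_*\|$ for all $T\ge t_0$. If the input $\lambda$ is replaced at time $t_0$ by $\frac12\lambda_{\min}(H_f(w_{t_0}))$, then
$$\|w_T-w_*\|\le C\prod_{t=t_0}^{T-1}\Big(1-\frac c{\sqrt{\kappa_t}}\Big)\|w_{t_0}-w_*\|.$$

Both results are proved in Appendix D.

To compare burn-ins, take a $\mu$-PL function with a diagonal Hessian and a unique minimizer. The PL error bound (Karimi et al., 2016), applied to each coordinate, shows that one may take $\lambda\ge\mu$. So $\kappa\le L/\mu$ in the setting where co-diagonalization was verified, and $L/\mu$ can be of order $\kappa^2$.

### 3.4 No deterministic first-order method is faster

**Theorem 3.** There are universal constants $\kappa_0,c>0$ with the following property. Let $L/\lambda\ge\kappa_0$, $L_H\ge0$, $\alpha\in[0,1]$ and $0<\varepsilon\le R/4$. For every deterministic method that queries values and gradients, there is a function $f$, in a sufficiently large dimension, such that:

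- Assumption A holds, with $\lambda$-average out at every point;
- $\|w_0-w_*\|\le R$;
- $\|w_t-w_*\|>\varepsilon$ for all $t\le c\,\mathcal T_{1/(2+\alpha)}(\varepsilon)$.

The same holds for every method whose iterates lie in $w_0$ plus the span of the earlier gradients, however its coefficients are chosen.

The proof is in Appendix E. Algorithm 2 is therefore optimal for all $\alpha$, $L_H$ and $R$ at once, without knowing them.

For $\alpha=0$, plain HB is optimal as well. Taking $\alpha=0$ and $L_H=2L$ gives the lower bound $\Omega(\kappa\log(R/\varepsilon))$. Thus average out permits no uniform acceleration unless the variation of the Hessian is controlled.

## 4 Examples of average out

### 4.1 Example 1

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For $\lambda\in(0,1)$, define $f$ by $f(0)=0$ and
$$f'(w)=\big(\lambda+(1-\lambda)\chi(|w|)\big)w .$$
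Then $H_f(w)=f'(w)/w\ge\lambda$, while $L$ and $L_H$ are bounded independently of $\lambda$. Since $f'(1)=\lambda$ and $f(1)\ge1/8$, every PL constant satisfies $\mu\le4\lambda^2$.

So the value $\mu=\lambda^2/L$ proved by Wang et al. (2022) has the right order. The refinement $\mu=\lambda$ in their appendix does not hold: its proof applies average out to segments that do not end at $w_*$.

### 4.2 Example 2

Let $\sigma$ be smooth, with $\sigma'\ge\sigma_0>0$ and $\sigma''$ compactly supported. Consider
$$f(w)=\frac1{2n}\sum_{i=1}^n\big(\sigma(x_i^\top w)-\sigma(x_i^\top w_*)\big)^2 .$$
Its gradient and Hessian are Lipschitz, and
$$H_f(w)=\frac1n\sum_i\sigma'(x_i^\top w)\frac{\sigma(x_i^\top w)-\sigma(x_i^\top w_*)}{x_i^\top(w-w_*)}x_ix_i^\top\succeq\frac{\sigma_0^2}n\sum_ix_ix_i^\top .$$
These matrices do not commute in general. Theorem 2 applies whenever the data span $\mathbb R^d$.

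## A Proof of Lemma 1

Unrolling shows that the recursion $X_{t+1}-X_t=\beta_t(X_t-X_{t-1})+b_t$, with $X_{-1}=X_0$, has the solution
$$X_T=X_0+\sum_{t<T}a_{T,t}b_t .$$
This gives the formula for $z_T$.

For $X_t=\|z_t-u\|^2$ we have
$$X_{t+1}-X_t=2\langle z_t-u,v_{t+1}\rangle+\|v_{t+1}\|^2,\qquad 2\langle z_t-u,v_t\rangle=X_t-X_{t-1}+\|v_t\|^2 .$$
So the recursion holds with $b_t=\beta_t\|v_t\|^2+\|v_{t+1}\|^2-2\langle g_t,z_t-u\rangle$. This proves (3).

Monotonicity in $T$ and the bound $a_{T,t}\ge1$ are immediate. The upper bound follows by backward induction from $a_{T,t}=1+\beta_{t+1}a_{T,t+1}$. Finally, $b_t\equiv1$ gives $X_t-X_{t-1}=(t+100)/101$ for $t\ge1$. Hence
$$\sum_{t<T}a_{T,t}=\sum_{t=1}^T\frac{t+100}{101}\in\Big[\frac{T^2}{202},\,T^2\Big].\qquad\blacksquare$$

## B Proofs of Lemmas 2 and 3

Write $A=\nabla^2Q$, $e_t=g_t-\nabla Q(z_t)$ and $\delta=\nu D/T^2$. Then $\|e_t\|\le\delta$, $T^2\delta D=\mathcal E$ and $T^4\delta^2\le\mathcal E$.

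We use two facts for every $t\le T$. The first follows from $\|v_{i+1}\|^2\le2\beta_i\|v_i\|^2+2\|g_i\|^2$, and the second is (3) with $u=0$:
$$B_t\le\sum_{i<t}a_{t,i}\big(3\beta_i\|v_i\|^2+2\|g_i\|^2\big), \tag{5}$$
$$2\Sigma_t=\|z_t\|^2-B_t+4G_t. \tag{6}$$

### B.1 Proof of Lemma 2

Let $Q_t=Q(z_t)-Q(u)\ge0$. By convexity, for $t<T$,
$$\langle g_t,z_t-u\rangle\ge Q_t-2\delta D. \tag{7}$$

**Parts (b) and (c).** Let $s\le t\le T$, and subtract (3) at time $s$ from (3) at time $t$. Since $a_{t,i}\ge a_{s,i}$ and $B_t-B_s\le B_T$, inequality (7) gives
$$\|z_t-u\|^2\le\|z_s-u\|^2+B_T+4\mathcal E .$$
Choosing $z_s=u$ and $t=T$ gives (b). Choosing $s=0$ and using $\|z_t\|^2\le2\|u\|^2+2\|z_t-u\|^2$ gives (c).

**Part (a).** Put $J=\sum_{t=1}^{T-1}t\|v_t\|^2$ and $V=\sum_{t=1}^T\|v_t\|^2$. By Lemma 1 and (5),
$$V\le B_T\le J/33+2G_T. \tag{8}$$
It suffices to prove $J\le3\|u\|^2+9G_T+C\mathcal E$. We may assume $T\ge2$.

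We use the Verlet energy (see Orvieto, 2026), with quadratic time weights as in Su et al. (2016). For $1\le t\le T$, let
$$E_t=\|v_t\|^2-\tfrac12\langle Av_t,v_t\rangle+Q_t+Q_{t-1}.$$
Since $0\preceq A\preceq I/3$,
$$\tfrac56\|v_t\|^2+Q_{t-1}\le E_t\le\|v_t\|^2+Q_t+Q_{t-1}. \tag{9}$$
Expanding $Q$ around $z_t$ gives, for $1\le t<T$,
$$E_t-E_{t+1}=\big\langle(1-\beta_t)v_t+e_t,\ v_t+v_{t+1}\big\rangle .$$
The same expansion gives $\langle\nabla Q(z_t),v_t\rangle=Q_t-Q_{t-1}+\frac12\langle Av_t,v_t\rangle$. Hence
$$\langle v_t,v_t+v_{t+1}\rangle\ge\tfrac56\|v_t\|^2-(Q_t-Q_{t-1})-\delta\|v_t\| .$$

Multiply the energy identity by $m_t=t(t+100)$ and sum over $1\le t<T$. We have $m_t(1-\beta_t)=100t$ and $\sum_{t=1}^{T-1}t(Q_t-Q_{t-1})\le(T-1)Q_{T-1}$. Therefore
$$\sum_{t=1}^{T-1}(2t+99)E_t-m_{T-1}E_T\ge\tfrac{250}3J-100(T-1)Q_{T-1}-\delta\sum_{t=1}^{T-1}m_t\big(2\|v_t\|+\|v_{t+1}\|\big).$$
By Young's inequality, the last subtracted term is at most $J+\frac13m_{T-1}\|v_T\|^2+CT^4\delta^2$. Using (9) and $m_{T-1}\ge100(T-1)$, we obtain
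$$82J+\tfrac12m_{T-1}\|v_T\|^2\le2J+99V+4\sum_{t=0}^{T-1}(t+100)Q_t+C\mathcal E. \tag{10}$$

Next, $(t+100)g_t=tv_t-(t+100)v_{t+1}$. Summation by parts gives
$$\begin{aligned}\sum_{t=0}^{T-1}(t+100)\langle g_t,z_t-u\rangle&=\sum_{t=1}^T\big(t+\tfrac{99}2\big)\|v_t\|^2+\tfrac{99}2\big(\|u\|^2-\|z_T-u\|^2\big)-T\langle v_T,z_T-u\rangle\\&\le J+\tfrac{99}2\big(V+\|u\|^2\big)+\big(T+\tfrac{T^2}{198}\big)\|v_T\|^2 .\end{aligned}$$
Insert this into (10) using (7). For $T\ge2$ we have $4(T+T^2/198)\le m_{T-1}/2$, so
$$76J\le297V+198\|u\|^2+C\mathcal E .$$
By (8), $297V\le9J+594G_T$. Thus $67J\le198\|u\|^2+594G_T+C\mathcal E$, which implies the required bound. ∎

### B.2 Proof of Lemma 3

Split $\mathbb R^d$ into the nonnegative and negative spectral subspaces of $A$. The recursion and the model condition hold on each subspace, with the same $\nu$ and $D$. The quantity $\Sigma_T$ is the sum of its two parts, and $D_T^2$ is at most the sum of its two parts. It therefore suffices to treat convex and concave $Q$ separately.

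**Convex case.** Lemma 2(b) gives $\|u\|^2\le2\|z_T\|^2+2B_T+C\mathcal E$. Together with Lemma 2(a), this yields
$$B_T\le\tfrac29\|z_T\|^2+\tfrac{25}9G_T+C\mathcal E .$$
By Lemma 2(c) and (6),
$$D_T^2\le\tfrac{92}9\|z_T\|^2+\tfrac{250}9G_T+C\mathcal E,\qquad 2\Sigma_T\ge\tfrac79\|z_T\|^2+\tfrac{11}9G_T-C\mathcal E .$$
Multiplying the second inequality by $23$ proves the claim.

**Concave case.** For $t<T$, two applications of concavity give
$$-\langle\nabla Q(z_t),z_t\rangle\ge Q(0)-Q(z_t)\ge-\sum_{i<t}\langle\nabla Q(z_i),v_{i+1}\rangle .$$
Since $-\nabla Q(z_i)=v_{i+1}-\beta_iv_i+e_i$, the $i$-th term on the right is at least
$$\tfrac12\big(\|v_{i+1}\|^2-\|v_i\|^2\big)+\tfrac{1-\beta_i}2\|v_{i+1}\|^2-\delta\|v_{i+1}\|\ \ge\ \tfrac12\big(\|v_{i+1}\|^2-\|v_i\|^2\big)-T\delta^2 .$$
Summing, and using $\langle e_t,z_t\rangle\le\delta D$, we find
$$2\|g_t\|^2-\langle g_t,z_t\rangle\ge\tfrac12\|v_t\|^2+2\|g_t\|^2-2\mathcal E/T^2 .$$
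By Lemma 1, this implies $-2\mathcal E\le\Sigma_t\le\Sigma_T+2\mathcal E$ for all $t\le T$. By (5), it also implies $B_t\le6\Sigma_t+12\mathcal E$. Hence (6) gives
$$\|z_t\|^2\le8\Sigma_T+C\mathcal E\le46\Sigma_T+C\mathcal E.\qquad\blacksquare$$

## C Proof of Lemma 4

Let $\Pi=\sum_{t<T}a_{T,t}\langle g_t,w_t-w_*\rangle$. By (2),
$$\Pi\ge4G_T,\qquad \Pi\ge\frac1{4\kappa}\sum_{t<T}a_{T,t}\|w_t-w_*\|^2 .$$
We have $\|w_t-w_*\|^2\ge r^2/2-D_T^2$ and $T^2\le4\kappa$. So the second bound and Lemma 1 give $\Pi+D_T^2\ge cT^2r^2/\kappa$. It is therefore enough to prove
$$\|x^+-w_*\|^2\le r^2-c(\Pi+D_T^2). \tag{11}$$

**Case (b).** By Lemma 1,
$$\langle-z_T,x-w_*\rangle=\Sigma_T-2G_T+\Pi\ge\Sigma_T+\Pi/2 .$$
In particular $D_T^2/50\le D_Tr$, so $D_T\le50r$.

Let $\theta=\min\{1,\Sigma_T/D_T^2\}\ge1/50$. Since $\theta^2\|z_T\|^2\le\theta\Sigma_T$, expanding the square gives
$$\|x^+-w_*\|^2\le r^2-\theta(\Sigma_T+\Pi).$$
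This implies (11).

**Case (a).** By (3),
$$\|w_T-w_*\|^2=r^2+B_T-2\Pi .$$
It suffices to show $B_T\le\frac32\Pi$ and $D_T^2\le70\Pi$. For $T=1$ both hold, because $B_1=D_1^2=G_1\le\Pi/4$.

For $T\ge2$ we use induction on $T$, so $\|w_t-w_*\|\le r$ for all $t<T$. Put
$$\ell=\eta(\lambda+L_Hr^\alpha),\qquad A=\eta\nabla^2f(w_*)+\ell I,\qquad Q(z)=\langle g_0,z\rangle+\tfrac12\langle Az,z\rangle .$$
Then $\ell T^2\le c_0/4$ and $\ell I\preceq A\preceq I/3$. On the ball of radius $r$ around $w_*$,
$$A-2\ell I\preceq\eta\nabla^2f\preceq A .$$
Hence $\eta H_f(w_t)\preceq A$ for $t<T$, and $e_t=g_t-\nabla Q(z_t)$ satisfies $\|e_t\|\le2\ell D_T$. Thus $Q$ is a convex $c_0$-model with $D=D_T$.

Let $u$ be as in Lemma 2, and write $\|y\|_M^2=\langle My,y\rangle$. Since matrix inversion reverses the order,
$$\langle g_t,w_t-w_*\rangle=\|g_t\|^2_{(\eta H_f(w_t))^{-1}}\ge\|g_t\|_{A^{-1}}^2\ge\tfrac12\|\nabla Q(z_t)\|_{A^{-1}}^2-4\ell D_T^2 .$$
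If $z^\circ$ is the global minimizer of $Q$, then
$$\|u-z^\circ\|_A\le\|z_t-z^\circ\|_A=\|\nabla Q(z_t)\|_{A^{-1}} .$$
So $\langle\nabla Q(z_t),z_t-u\rangle\le2\|\nabla Q(z_t)\|^2_{A^{-1}}$, and therefore
$$\langle g_t,z_t-u\rangle\le4\langle g_t,w_t-w_*\rangle+C\ell D_T^2 .$$

Sum this with the weights $a_{T,t}$. By (3) and Lemma 2(b), we get $\|u\|^2\le8\Pi+Cc_0D_T^2$. Parts (a) and (c) of Lemma 2, with $G_T\le\Pi/4$, then give
$$B_T\le\tfrac{57}{44}\Pi+Cc_0D_T^2,\qquad D_T^2\le35\Pi+Cc_0D_T^2 .$$
For a small enough universal $c_0$, both required bounds follow. ∎

## D Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Lemma 4 shows that the anchor distance never increases. In Algorithm 1 it also shows, by induction, that this distance is at most $\bar r$.

Consider one run, and let $n$ be its number of gradient evaluations. For Algorithm 1, let $r$ and $r_+$ be the values of $\bar r$ before and after the run. For Algorithm 2, let them be the anchor distances. With $q$ the exponent in the theorem, we claim that
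$$1-r_+^2/r^2\ge cn/\mathcal C_q(r). \tag{12}$$

For Algorithm 1, the left side equals $c_1T^2/\kappa$, and $n=T\ge c\kappa/\mathcal C_{1/2}(r)$. This proves (12).

For Algorithm 2, put $s=T/\sqrt\kappa$ and $b=D_T/r$. By (4) and $n\le2T$,
$$\frac{1-r_+^2/r^2}n\ge\frac c{\sqrt\kappa}\cdot\frac{b^2+s^2}s\ge\frac c{\sqrt\kappa}\max\{s,b\}.$$
We always have $s\ge1/\sqrt\kappa$. If $T=\lceil\sqrt\kappa\rceil$, then $s\ge1$ and (12) follows.

Otherwise the test failed at $T+1$. Let $Q$ be the second-order Taylor polynomial of $z\mapsto\eta f(x+z)$ at $0$. For $t\le T$,
$$\|g_t-\nabla Q(z_t)\|\le\eta L_HD_T^{1+\alpha}.$$
Put $\nu=(T+1)^2\eta L_HD_T^\alpha$. If $\nu\le1$, then $Q$ is a $\nu$-model up to time $T+1$, with $D=D_{T+1}>0$. Lemma 3 and the failed test give
$$D^2\le\tfrac{46}{50}D^2+C\nu D^2 .$$
So $\nu\ge c$ in every case. Since $\nu\le s^2b^\alpha\Lambda(r)$, we obtain
$$\max\{s,b\}\ge c\,\Lambda(r)^{-1/(2+\alpha)} .$$
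This completes the proof of (12).

The function $\mathcal C_q$ is nondecreasing and satisfies $\mathcal C_q(r/2)\ge\mathcal C_q(r)/2$. So (12) implies
$$n\le C\int_{\max\{r_+,\,r/2\}}^r\mathcal C_q(y)\frac{dy}y .$$
Sum over the runs with $r>\varepsilon$. Their intervals of integration do not overlap, so the total is at most $C\mathcal T_q(\varepsilon/2)\le C\mathcal T_q(\varepsilon)$. ∎

**Proof of Corollary 1.** Let $r_*=\lambda/(104L_H)$. Let $t_0$ be the first anchor time with $r\le r_*$, where $r$ is as in the previous proof. If $R\le r_*$, then $t_0=0$. Otherwise, since $1+\Lambda(r)\le C\Lambda(r)$ for $r\ge r_*/2$,
$$t_0\le C\int_0^R\min\{\kappa,\sqrt\kappa\,\Lambda(r)^q\}\frac{dr}r\le C\kappa\log\big(1+\Lambda^q/\sqrt\kappa\big).$$

After $t_0$, every run has cost $n\le C\sqrt\kappa$. By (4) and (12), it multiplies the squared anchor distance by at most $1-cn/\sqrt\kappa$. By Lemma 4, every point queried in the run is within $51$ times the anchor distance of $w_*$. This proves the first bound.

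For the second bound, let $\lambda'=\frac12\lambda_{\min}(H_f(w_{t_0}))\ge\lambda/2$. On the ball of radius $51r_*$ around $w_*$,
$$\|H_f(w)-H_f(w_{t_0})\|\le52L_Hr_*\le\lambda' .$$
So $\lambda_{\min}(H_f(w))\in[\lambda',3\lambda']$ on this ball. The bound of Lemma 4 on a query point uses average out only at earlier query points. By induction, the algorithm with input $\lambda'$ therefore stays in the ball.

Since $L_Hr_*/\lambda'\le1$, the argument for the first bound applies with $L/\lambda'$ in place of $\kappa$. This number is within a factor $3$ of every $\kappa_t$ with $t\ge t_0$. ∎

## E Proof of Theorem 3

We use a zero-chain in the sense of Carmon et al. (2021). Following Zhou (2026), each link is slowed down by a quadratic block that is read through its last coordinates. The new ingredient is a family of pair terms. They exert no force on undiscovered coordinates, but they make the average Hessian large everywhere.

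It suffices to construct a function with parameters $c\lambda$, $CL$ and $CL_H$. For $\kappa\ge\kappa_0$, rescaling the inputs by universal constants then gives the stated parameters. This changes $\mathcal T_{1/(2+\alpha)}$ only by a constant factor.

### E.1 Construction

Let $P=\lfloor\log_2(R/\varepsilon)\rfloor\ge2$. For each *stage* $p=1,\dots,P$, put $r_p=2^{-p}R$ and
$$n_p=\max\big\{1,\big\lfloor\min\{\kappa,\Lambda(r_p)^{2/(2+\alpha)}\}\big\rfloor\big\},\qquad k_p=\big\lceil\sqrt{\kappa/n_p}\big\rceil,$$
$$\rho_p=r_p/\sqrt{n_p},\qquad \omega_p=\lambda r_p^2 .$$
Then $n_p\le n_{p-1}\le4n_p$, $\rho_p\le\rho_{p-1}\le2\rho_p$ and $\omega_{p-1}=4\omega_p$.

Call stage $p$ *nonlinear* if $\Lambda(r_p)\ge1$, and *linear* otherwise. The nonlinear stages come first. A linear stage has $n_p=1$, and also $n_{p-1}=1$ if $p\ge2$.

Stage $p$ consists of a set $I_p$ of $n_p$ consecutive *sites*, and sites are numbered from $1$. A site $j$ inherits $n_j,k_j,\rho_j,\omega_j$ from its stage and carries a block $x^j\in\mathbb R^{2k_j}$ of variables. Define
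$$z^j=\frac{\sqrt{k_j}}{\rho_j}x^j,\qquad y_j=\frac1{k_j}\sum_{i>k_j}z_i^j,\qquad y_0=0,\qquad z_0^j=y_{j-1}.$$
The linear forms $x\mapsto\rho_jy_j$ are orthonormal.

Fix a smooth $h:\mathbb R\to[0,1]$ with $h(1)=0$ and $h=1$ outside $[\frac12,2]$. With $\chi$ as in Example 1, let
$$\psi(a)=\int_0^as\,h(s)\,ds,\qquad \phi(a,b)=\int_0^{\sqrt{a^2+b^2}}s\,\chi(s)\,ds .$$
Let $\mathcal P_p$ be the set of pairs $i<j$ with $j\in I_p$ and $i\in I_{p-1}\cup I_p$, where $I_0=\emptyset$. Define
$$F(x)=\sum_j\frac{\omega_jk_j}2\sum_{i=1}^{2k_j}(z_i^j-z_{i-1}^j)^2+\sum_{p\text{ nonlinear}}\omega_p\Big[\sum_{j\in I_p}\psi(y_j)+\frac1{n_p}\sum_{(i,j)\in\mathcal P_p}\phi(y_i,y_j)\Big].$$
Then $F\ge0=F(0)$. The starting point $x_0$ has $z_i^j=1$ for all $j$ and all $i\ge1$. Hence $\|x_0\|^2=2\sum_pr_p^2\le R^2$.

### E.2 Smoothness

The quadratic term of site $j$ is at most
$$C\omega_jk_j^2\rho_j^{-2}\big(\|x^j\|^2+\|x^{j-1}\|^2\big),$$
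with $x^0=0$. Since $\omega_jk_j^2\rho_j^{-2}=\lambda n_jk_j^2\le4L$, the quadratic part has Hessian norm at most $CL$.

The functions $\psi$ and $\phi$ have bounded, Lipschitz Hessians, and each site lies in at most $5n_p$ pairs of $\mathcal P_p$. So the nonlinear part has Hessian norm at most $C\max_p\omega_p\rho_p^{-2}\le CL$.

Moving $x$ by a distance $s$ changes each $y_j$ by at most $s/\rho_j$. The Hessians of $\psi$ and $\phi$ in stage $p$ then change by at most $C\min\{1,s/\rho_p\}\le C(s/\rho_p)^\alpha$. Thus $\nabla^2F$ changes by at most
$$Cs^\alpha\max_{p\text{ nonlinear}}\frac{\omega_p}{\rho_p^{2+\alpha}}=Cs^\alpha\max_{p\text{ nonlinear}}\frac{\lambda n_p^{1+\alpha/2}}{r_p^\alpha}\le CL_Hs^\alpha .$$

### E.3 Average out

Fix a point $x$. Call a site of a nonlinear stage *flat* if $y_j\in[\frac12,2]$.

Fix a direction $\xi$. Obtain $\zeta^j$ and $u_j$ from $\xi$ in the same way that $z^j$ and $y_j$ are obtained from $x$. Put $\tilde u_j=u_j/y_j$ at flat sites and $\tilde u_j=u_j$ elsewhere. We bound the contribution of each kind of term to $\langle H_F(x)\xi,\xi\rangle$.

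*Quadratic terms.* Site $j$ contributes $\omega_jW_j$, where $W_j=k_j\sum_i(\zeta_i^j-\zeta_{i-1}^j)^2$. By Cauchy–Schwarz,
$$(\zeta_i^j-u_{j-1})^2\le2W_j\quad\text{for all }i,\qquad\text{and hence}\qquad(u_j-u_{j-1})^2\le2W_j. \tag{13}$$

*Site terms.* The average Hessian of $\psi$ at $y_j$ is $h(y_j)\ge0$. It equals $1$ if $j$ is not flat.

*Pair terms.* At a point of norm $s$, the average Hessian of $\phi$ has radial eigenvalue $\chi(s)\ge0$ and tangential eigenvalue $\int_0^1\chi(\theta s)\,d\theta\ge0$. If $i$ and $j$ are both flat, then $s\le3$, so the tangential eigenvalue is at least $1/6$. The quadratic form is then at least
$$\frac16\cdot\frac{(u_iy_j-u_jy_i)^2}{y_i^2+y_j^2}\ge\frac1{48}(\tilde u_i-\tilde u_j)^2 .$$

It follows that $\langle H_F(x)\xi,\xi\rangle\ge\frac1{48}\sum_pY_p$, where
$$Y_p=\omega_p\Big[\sum_{j\in I_p}(u_j-u_{j-1})^2+\sum_{\substack{j\in I_p\\\text{not flat}}}u_j^2+\frac1{n_p}\sum_{\substack{(i,j)\in\mathcal P_p\\\text{both flat}}}(\tilde u_i-\tilde u_j)^2\Big].$$
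For a linear stage, only the first sum is included.

Let $X_p=\frac{\omega_p}{n_p}\sum_{j\in I_p}\tilde u_j^2$, and set $X_0=Y_0=0$. We claim that every nonlinear stage satisfies
$$X_p\le\tfrac12X_{p-1}+C(Y_{p-1}+Y_p). \tag{14}$$
The sites that are not flat contribute at most $Y_p$ to $X_p$. If $I_p$ has flat sites $j$, we bound them using $\tilde u_j^2\le2\tilde u_i^2+2(\tilde u_i-\tilde u_j)^2$. There are two cases.

1. Suppose $p\ge2$ and every site of $I_{p-1}$ is flat. Average the inequality over $i\in I_{p-1}$. The flat sites of $I_p$ then contribute at most $\frac12X_{p-1}+2Y_p$.
2. Otherwise, take the maximal interval of flat sites containing the first flat site of $I_p$, and let $i$ be its left end. Then $i-1$ is either $0$ or a site of $I_{p-1}\cup I_p$ that is not flat. Hence
$$\omega_p\tilde u_i^2\le8\omega_p\big(u_{i-1}^2+(u_i-u_{i-1})^2\big)\le8(Y_{p-1}+Y_p).$$
Every flat $j\in I_p$ other than $i$ has $(i,j)\in\mathcal P_p$. So the flat sites contribute at most $18(Y_{p-1}+Y_p)$.

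This proves (14). Summing it bounds the total of $X_p$ over the nonlinear stages by $C\sum_pY_p$.

The single site $j$ of a linear stage satisfies $\omega_pu_j^2\le2\omega_pu_{j-1}^2+2Y_p$. Here $j-1$ is either $0$ or the single site of stage $p-1$, and in the latter case $2\omega_p=\omega_{p-1}/2$. Summing again, and using $|u_j|\le2|\tilde u_j|$, we get
$$\sum_j\frac{\omega_j}{n_j}u_j^2\le C\sum_pY_p .$$

Finally, (13) and $\lambda\rho_j^2=\omega_j/n_j$ give
$$\lambda\|\xi\|^2\le\sum_j\lambda\rho_j^2\big(4u_{j-1}^2+8W_j\big)\le4\sum_j\frac{\omega_j}{n_j}u_j^2+8\sum_j\omega_jW_j\le C\langle H_F(x)\xi,\xi\rangle .$$
So $F$ satisfies $c\lambda$-average out at every point.

### E.4 Counting queries

Partition the coordinates, in order, into *cells*. In block $j$, each of the first $k_j$ coordinates is a cell, and the last $k_j$ coordinates together form one cell.

Suppose $x-x_0$ is supported on the first $t$ cells. We claim that $\nabla F(x)$ is supported on the first $t+1$ cells.

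- Each square in $F$ involves one cell or two consecutive cells. Except for the first square, which involves only cell $1$, it vanishes when those cells agree with $x_0$.
- The nonlinear terms exert no force on a site with $y_j=1$, because $\psi'(1)=0$ and $\nabla\phi(a,1)=\nabla\phi(1,a)=0$.

This proves the claim. A span method started at $x_0$ therefore leaves stage $P$ untouched for at least
$$N=\sum_{p<P}n_pk_p\ge\sum_{p<P}\sqrt{\kappa n_p}\ge c\,\mathcal T_{1/(2+\alpha)}(\varepsilon)$$
iterations. The last inequality uses $\sqrt{\kappa n_p}\ge c\,\mathcal C_{1/(2+\alpha)}(r_p)$ and a dyadic comparison of the sum with the integral. During these iterations, the distance to the minimizer is at least $\sqrt2\,r_P>\varepsilon$.

For a general deterministic method, assume $w_0=0$ and use the standard resisting rotation. In a sufficiently large dimension, take
$$f(w)=F(x_0+U^\top w)+\tfrac\lambda2\|w-UU^\top w\|^2,$$
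where $U$ has orthonormal columns. This function satisfies the same smoothness and average out bounds as $F$, and its minimizer is $w_*=-Ux_0$.

Once the query $w_t$ is known, choose the columns of cell $t+1$ orthogonal to the earlier columns and to $w_0,\dots,w_t$. After $w_N$, choose all remaining columns in the same way. Then $U^\top w_t$ is supported on the first $t$ cells. By the claim, the answer at $w_t$ depends only on columns already chosen, so the construction is consistent. For all $t\le N$,
$$\|w_t-w_*\|\ge\|x_0+U^\top w_t\|\ge\sqrt2\,r_P>\varepsilon.\qquad\blacksquare$$
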